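# Linear Probabilistic Constraints That Are Convex at Every Probability Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probabilistic constraint $P(\langle x,\xi\rangle\ge\alpha)\ge p$, $x\ge 0$, with independent nonnegative coefficients. If each coefficient is a generalized gamma convolution with nonincreasing Thorin density, the feasible set is shown to be convex for every level $p\in(0,1)$, every right-hand side and every dimension. Equivalently, all quantiles of $\langle x,\xi\rangle$ are concave in $x$. The class contains the Pareto and inverse gamma distributions with tail index at most one and the positive stable distributions. Types and parameters may differ from one coefficient to another. For two or more independent Pareto coefficients, the bound on the tail indices is also necessary. Under the same assumptions, first-order stochastic dominance constraints are convex for any benchmark. Finally, joint constraints with independent unshifted Pareto (Lomax) entries are shown to be convex if all tail indices are at most $1/2$, while convexity can fail at any given level for tail index one.

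**Key words.** probabilistic constraints, chance constraints, convexity, value-at-risk, Pareto distribution, generalized gamma convolutions, stochastic dominance

**Mathematics Subject Classification (2020):** 90C15, 60E07, 60E15

## 1 Introduction

In blending, capacity and portfolio problems, nonnegative amounts $x_1,\dots,x_n$ are chosen before their yields $\xi_1,\dots,\xi_n$ are known. Asking that the total yield reach a target $\alpha$ with probability at least $p$ leads to the feasible set

$$M_p^\alpha=\{x\in\mathbb R^n_+\mid P(\langle x,\xi\rangle\ge\alpha)\ge p\}.\tag{1}$$

The basic structural question is for which distributions and which levels this set is convex.

For $p\ge 1/2$, convexity was proved for normal distributions by van de Panne and Popp [17] and Kataoka [15]. It extends to elliptical distributions (see Henrion [11]) and to symmetric log-concave ones [16]; see [1] for symmetric convex measures. All these results rely on central symmetry, which distributions of positive yields usually lack. For lognormal coefficients, there is a recent result for sufficiently extreme levels [10].

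Henrion [11] asked which other distributions admit such a theorem, and whether convexity can also occur at small levels. For nondegenerate normal distributions and unrestricted decisions, he showed that below level $1/2$ it occurs only in a trivial way. He also observed that, up to closure and an affine change of variables, feasible sets at small levels are complements of feasible sets at large levels. Small levels matter for a further reason. A first-order stochastic dominance constraint is a family of probabilistic constraints at all levels simultaneously, and it is nonconvex in general [7].

One classical example of convexity at every level is given by independent positive stable coefficients with a common index $\nu<1$. There, after scaling, every quantile of $\langle x,\xi\rangle$ is a multiple of $(\sum_i x_i^\nu)^{1/\nu}$. No such formula exists for Pareto coefficients, but several inequalities point in the same direction.

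- Following an example in [8], Chen, Embrechts and Wang [3] proved that a convex combination of identically distributed independent Pareto variables with infinite mean stochastically dominates a single one of them.
- Chen, Hu, Wang and Zou [5] showed that the quantiles of such a combination are Schur-concave in the weights. See [12] for stable laws and [4] for wider classes.
- Chen, Lin and Wang [6] bound each quantile of a weighted sum from below by the weighted sum of the quantiles. Their setting includes Pareto variables with different tail indices.

These results compare a point $x$ with the vertices of the simplex, or with averages of the permutations of $x$. They do not compare two arbitrary decisions, and so they do not yield convexity of (1).

The purpose of this paper is to prove that the quantiles are in fact concave. The main result (Theorem 2.1) holds for independent generalized gamma convolutions with nonincreasing Thorin densities. For $n\ge2$ independent Pareto coefficients it leads to a complete answer (Theorem 2.2): the sets (1) are convex at all levels if and only if no tail index exceeds one. Within our class, concavity implies the non-strict forms of the inequalities listed above. Some of those inequalities are also known for distributions and dependence structures that we do not treat.

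The usual route to convexity, through log-concavity of the probability function, is not available (Example 2.1). Instead, we write the distribution function as an integral along a curve of steepest descent, as Zolotarev [19] and Kanter [14] did for stable laws. The second derivative of a quantile then becomes a quadratic functional on this curve. Following Legendre's device from the calculus of variations, we add a total derivative that makes the integrand nonnegative. Finding this derivative is the main step.

## 2 Results

For a random variable $Z$ and $p\in(0,1)$, let

$$V_p(Z):=\max\{t\mid P(Z\ge t)\ge p\}$$

be its upper $(1-p)$-quantile. We abbreviate $V_p(x):=V_p(\langle x,\xi\rangle)$, so that

$$M_p^\alpha=\{x\in\mathbb R^n_+\mid V_p(x)\ge\alpha\}.\tag{2}$$

As $V_p$ is positively homogeneous, it is concave on $\mathbb R^n_+$ if and only if it is superadditive there. Superadditivity at all levels survives weak limits:

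**Lemma 2.1** *Let $Z_k,Z_k',Z_k''$ converge in distribution to $Z,Z',Z''$. If $V_p(Z_k'')\ge V_p(Z_k)+V_p(Z_k')$ for all $k$ and $p$, then $V_p(Z'')\ge V_p(Z)+V_p(Z')$ for all $p$.*

**Proof.** The quantiles converge for all $p$ outside a countable set, and $p\mapsto V_p(Z)$ is left-continuous for every $Z$. ■

We denote by $\mathcal T$ the class of distributions of nonnegative random variables $Z$ satisfying

$$-\log E e^{-sZ}=ds+\int_0^\infty\log(1+s/\lambda)\,u(\lambda)\,d\lambda\qquad(s\ge0),\tag{3}$$

where $d\ge0$ is a constant and $u\ge0$ is **nonincreasing**. If $u(\lambda)d\lambda$ is replaced by a general measure, (3) defines Thorin's generalized gamma convolutions [18], [2]. Accordingly, $u$ is called the Thorin density. The class $\mathcal T$ is invariant under positive scaling and nonnegative shifts.

The simplest case is $d=0$ and $u=m\mathbf 1_{(0,1]}$ with $m>0$. Then (3) equals $m\psi_0(s)$, where

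$$\psi_0(s)=\int_0^1\log(1+s/\lambda)\,d\lambda=(1+s)\log(1+s)-s\log s .$$

We call such a distribution *elementary with parameter $m$*. In Sections 2.1 and 2.2, the $\xi_j$ are independent and elementary with parameters $m_j>0$. The general case will follow by approximation.

### 2.1 An integral representation

Put $F(x,t):=P(\langle x,\xi\rangle\le t)$. Fix $t>0$ and a vector $x$ with positive components. For $s\in\mathbb C\setminus(-\infty,0]$, using principal logarithms, define

$$\psi(s)=\sum_j m_j\psi_0(sx_j),\qquad w(s)=\psi(s)-ts,\qquad D(s)=s\,w'(s),\qquad k_j(s)=\frac{m_jsx_j}{1+sx_j}.$$

Direct differentiation gives

$$w-D=\sum_j m_j\log(1+sx_j),\qquad sD'=D-\sum_jk_j .\tag{4}$$

With $\bar m=\sum_j m_j$, we have $\psi(s)=\bar m\log s+O(1)$ as $|s|\to\infty$, uniformly in $\arg s$.

**Lemma 2.2** *For each $\theta\in(0,\pi)$ there is exactly one $r(\theta)>0$ such that $w$ is real at $s(\theta)=r(\theta)e^{i\theta}$. The function $r$ extends to a smooth, positive and even function on $(-\pi,\pi)$, and $r(\theta)\to\infty$ as $\theta\to\pi$.*

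**Proof.** The condition reads $T(r,\theta)=t$, where $T(r,\theta)=\operatorname{Im}\psi(re^{i\theta})/(r\sin\theta)$. With $T(r,0)=\psi'(r)$, the function $T$ is smooth and even in $\theta\in(-\pi,\pi)$. By (4),

$$\partial_rT=-\frac{\sum_j m_j\arg(1+sx_j)}{r^2\sin\theta}<0\qquad(\theta\ne0),$$

and $\partial_rT(r,0)=\psi''(r)<0$. Since $\psi_0(s)=s\log(1/s)+O(|s|)$ near zero, $T\to\infty$ as $r\to0$. Moreover, $T\to0$ as $r\to\infty$. Existence, uniqueness and smoothness follow.

For fixed $r_0>0$, $\operatorname{Im}\psi(r_0e^{i\theta})$ tends to $\pi\sum_j m_j\min\{r_0x_j,1\}>0$ as $\theta\to\pi$. Hence $T(r_0,\theta)\to\infty$, and $r(\theta)>r_0$ for $\theta$ close to $\pi$. ■

From now on, functions of $s$ are evaluated on this curve, and a dot denotes $d/d\theta$. Let $\ell=\log s(\theta)$ and define $L$, $\varphi\in(0,\pi)$, $S$ and $C$ by

$$\dot\ell=L+i=\frac{e^{i\varphi}}{S},\qquad S=\sin\varphi,\qquad C=\cos\varphi,\qquad L=\cot\varphi .$$

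Further, put

$$\vartheta_j=\arg(1+sx_j),\qquad \delta_j=\theta-\vartheta_j=\arg k_j,\qquad g=\sum_jm_j\vartheta_j .$$

Both $\vartheta_j$ and $\delta_j$ lie in $(0,\theta)$. Since $w$ is real, (4) gives $\operatorname{Im}D=-g$. Since $D\dot\ell=\dot w$ is real as well,

$$D=g(L-i)=|D|e^{-i\varphi},\qquad \dot w=g(1+L^2)=|D|/S>0 .\tag{5}$$

As $\theta\to\pi$, we have

$$w\sim tr,\qquad g\to\pi\bar m,\qquad D=O(r),\qquad L=O(r).\tag{6}$$

Let $\tilde w$ be the function $w$ associated with another pair $(\tilde x,\tilde t)$ with positive entries. By Laplace inversion, $F(\tilde x,\tilde t)$ is the integral of $e^{-\tilde w(s)}/(2\pi is)$ over the line $\operatorname{Re}s=r(0)$. To the left of this line the integrand is $O(|s|^{-1-\bar m})$ for large $|s|$. By Cauchy's theorem, the line may therefore be replaced by the curve of Lemma 2.2. By symmetry,

$$F(\tilde x,\tilde t)=\frac1\pi\operatorname{Im}\int_0^\pi e^{-\tilde w(s(\theta))}\,\dot\ell\,d\theta .\tag{7}$$

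The curve in (7) does not depend on $(\tilde x,\tilde t)$, and the integrand decays exponentially in $r$. Hence $F$ is smooth and (7) may be differentiated under the integral sign.

Next, we collect some geometric facts about the curve. The law of sines in the triangle with vertices $0$, $1$ and $1+sx_j$ gives

$$rx_j=\frac{\sin\vartheta_j}{\sin\delta_j},\qquad |k_j|=\frac{m_j\sin\vartheta_j}{\sin\theta}.$$

Also, $\operatorname{Im}(D/s)=\operatorname{Im}\psi'=-\sum_jm_jx_j\delta_j$. Together with (5), this yields

$$|D|\,S=\sum_jm_j\vartheta_j,\qquad |D|\sin(\theta+\varphi)=\sum_jm_j\delta_j\frac{\sin\vartheta_j}{\sin\delta_j}.\tag{8}$$

In particular, $\theta+\varphi<\pi$. Therefore $\operatorname{Im}(s\dot\ell)>0$, and (7) shows that $\partial_tF(x,t)>0$.

By (8), the ratio $\sin(\theta+\varphi)/S$ is a weighted mean of the numbers $\frac{\delta_j}{\sin\delta_j}\cdot\frac{\sin\vartheta_j}{\vartheta_j}$. These lie between $\frac{\sin\theta}\theta$ and $\frac\theta{\sin\theta}$. Thus

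$$\frac1\theta\le\frac{\sin(\theta+\varphi)}{S\sin\theta}=L+\cot\theta\le\frac\theta{\sin^2\theta}.\tag{9}$$

It follows that $L\ge1/\theta-\cot\theta\ge\theta/3$, so $\varphi<\pi/2$.

The angles $\eta_j:=\delta_j+\varphi$ lie in $(\varphi,\theta+\varphi)\subset(0,\pi)$. We introduce the positive weights $\kappa_j:=|k_j|/(|D|\sin\eta_j)$ and the sums

$$\kappa=\sum_j\kappa_j,\qquad z=\sum_j\kappa_j\sin\eta_j,$$
$$\rho=\frac1{S^2}\sum_j\kappa_j\sin^2(\eta_j+\varphi),\qquad\sigma=\sum_j\kappa_j\sin(\eta_j+\varphi)\cos\eta_j .$$

**Lemma 2.3** *For all $\theta\in(0,\pi)$, one has*

$$2L\dot w-\ddot w=(\rho-\kappa)\dot w,\qquad C\dot\varphi=S\rho-C-\sigma,\tag{10}$$

$$S^2\rho\le z+S^2\kappa,\qquad|2\sigma-S\kappa|\le\kappa,\tag{11}$$

$$\kappa\le\frac2\theta,\qquad z\le\frac S{\sin\theta},\qquad z\le\frac{\pi-\theta}{\theta\sin\theta}.\tag{12}$$

**Proof.** Let $k=\sum_jk_j$. By (4) and (5), $k\dot\ell=\dot w-\dot D=\dot w-\dot gL-g\dot L+i\dot g$. Multiplying by $\dot\ell$ and by $\dot\ell^2$, we obtain

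$$\operatorname{Im}(k\dot\ell^2)=\dot w-g\dot L=\dot w(1+\dot\varphi),\qquad\operatorname{Im}(k\dot\ell^3)=2L\dot w-\ddot w .$$

In polar form, the same two quantities equal

$$\frac{\dot w}S\sum_j\kappa_j\sin\eta_j\sin(\eta_j+\varphi)\qquad\text{and}\qquad\frac{\dot w}{S^2}\sum_j\kappa_j\sin\eta_j\sin(\eta_j+2\varphi).$$

Now (10) and (11) follow from the identities

$$\sin^2(\eta+\varphi)=\sin\eta\,\sin(\eta+2\varphi)+S^2,\qquad \sin(\eta+\varphi)=C\sin\eta+S\cos\eta,$$
$$2\sin(\eta+\varphi)\cos\eta=\sin(2\eta+\varphi)+S .$$

To bound $\kappa$, note that $\sin\theta\sin\eta_j=S\sin\vartheta_j+\sin\delta_j\sin(\theta+\varphi)$. Hence

$$\kappa_j=\frac{m_j}{g(1+y_j)},\qquad\text{where }\ y_j=\frac{\sin\delta_j\,\sin(\theta+\varphi)}{S\sin\vartheta_j}>0 .$$

By (8), $\sum_jm_j\delta_j/y_j=g$. Since $\theta/(1+y_j)\le\vartheta_j+\delta_j/y_j$, we get $\theta\kappa\le2$.

Finally, $z=\sum_jm_j\sin\vartheta_j/(|D|\sin\theta)$, so the first equation in (8) gives $z\le S/\sin\theta$. Adding the two equations in (8) gives

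$$|D|\,\big(S+\sin(\theta+\varphi)\big)\ge\theta\sum_jm_j\sin\vartheta_j .$$

As $S+\sin(\theta+\varphi)\le\varphi+(\pi-\theta-\varphi)=\pi-\theta$, the last bound follows. ■

### 2.2 The second derivative of a quantile

We shall use two different total derivatives, one for small $\theta$ and one near $\theta=\pi$. The next lemma provides the function that interpolates between them.

**Lemma 2.4** *Let $h(\theta)=0$ for $\theta\le5\pi/6$ and $h(\theta)=\frac14-\frac12\sin\theta$ for $\theta>5\pi/6$. Put $\mu=S/(S+h)$ and*

$$A_1=\mu(1-\mu)\rho-\dot\mu,\qquad A_2=\mu(4L-\rho)+\dot\mu .$$

*Then $\mu$ is continuous and piecewise smooth with values in $(0,1]$, and*

$$\min\{A_1,A_2\}\ge2(1-\mu)\kappa\qquad(\theta\ne5\pi/6).$$

**Proof.** Only the inequality needs proof. For $\theta<5\pi/6$ we have $\mu=1$, and the claim reduces to $S\rho\le4C$.

First, let $\theta<\pi/2$. By (9),

$$-\cot(\theta+\varphi)=\frac{1-L\cot\theta}{L+\cot\theta}\le\theta\le3L .$$

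Therefore $-3L\le\cot\eta_j\le L$, and

$$|\sin(\eta_j+\varphi)|=|C+S\cot\eta_j|\sin\eta_j\le2C\sin\eta_j .$$

With (12), this gives $S\rho\le4C^2z/S\le4C^2/\sin\theta$. The upper bound in (9) and $\theta\le\tan\theta$ imply $L\le\tan\theta$, that is, $C\le\sin\theta$. Hence $S\rho\le4C$.

Next, let $\pi/2\le\theta<5\pi/6$. Then $L\ge1/\theta-\cot\theta\ge2/\pi>1/\sqrt3$. So $\varphi<\pi/3$ and $\sin(\theta-\varphi)\ge1/2$. By (11), (12) and (9),

$$S\rho\le\frac1{\sin\theta}+\frac{2S}\theta\le\frac{2\sin(\theta-\varphi)+2\sin(\theta+\varphi)}{\sin\theta}=4C .$$

Finally, let $\theta>5\pi/6$. Here $S<\sin\theta<1/2$, and

$$C>0.86,\qquad\kappa<0.77,\qquad h\le\tfrac14,\qquad0.43<\dot h\le\tfrac12,$$
$$2(S+h)\le\tfrac12+S,\qquad S+\tfrac32h\le\tfrac12 .$$

By (12), $z\le1/2$ and $z\le S/\sin\theta$. Combining these bounds with weights $1-2\sin\theta$ and $2\sin\theta$ gives $z\le2h+2S$.

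From $(S+h)^2\dot\mu=hC\dot\varphi-S\dot h$ and (10), we obtain

$$(S+h)^2A_1=h(C+\sigma)+S\dot h,\qquad(S+h)^2A_2=h(3C-\sigma)+S(4C-\dot h)-S^2\rho .$$

Moreover, $(S+h)^2\cdot2(1-\mu)\kappa=2h(S+h)\kappa\le h(\frac12+S)\kappa$. Using (11), we conclude that

$$(S+h)^2\big(A_1-2(1-\mu)\kappa\big)\ge h(C-\kappa)+S\big(\dot h-\tfrac12h\kappa\big)\ge0,$$

$$(S+h)^2\big(A_2-2(1-\mu)\kappa\big)\ge h(3C-2-\kappa)+S\Big(4C-\tfrac52-\kappa\big(S+\tfrac32h\big)\Big).$$

Since $C\ge1-S^2$, the first term in the last line is at least $-3hS^2\ge-\frac38S$. The second term is at least $(3.44-2.5-0.385)S>\frac38S$. ■

**Proposition 2.1** *If the $\xi_j$ are independent and elementary, then $V_p$ is concave on $\mathbb R^n_+$ for all $p\in(0,1)$.*

**Proof.** By Lemma 2.1, it suffices to consider the open orthant. There, $V_p$ is the smooth solution of $F(x,V_p(x))=1-p$. Fix $x$ and $a\in\mathbb R^n$, and put

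$$x_j(\tau)=x_j(1+\tau a_j),\qquad t=V_p(x),\qquad c=\frac d{d\tau}V_p(x(\tau))\Big|_{\tau=0},\qquad f(\tau)=F(x(\tau),t+\tau c).$$

Implicit differentiation gives

$$f'(0)=0,\qquad \frac{d^2}{d\tau^2}V_p(x(\tau))\Big|_{\tau=0}=-\frac{f''(0)}{\partial_tF(x,t)} .$$

So we have to show that $f''(0)\ge0$.

We use the curve associated with $(x,t)$. Let

$$B(s)=\sum_ja_jm_jsx_j\psi_0'(sx_j)-cs,\qquad\gamma_j=\operatorname{Im}(k_j\dot\ell),\qquad\omega_j=\operatorname{Im}(k_j\dot\ell^2).$$

Then $sB'=B-\sum_ja_jk_j$. Furthermore, $\gamma_j=|k_j|\sin\eta_j/S$ and $\omega_j=|k_j|\sin(\eta_j+\varphi)/S^2$, and we have

$$\gamma_j>0,\qquad\sum_j\gamma_j=\dot g,\qquad\sum_j\frac{\omega_j^2}{\gamma_j}=\rho\,\dot w .\tag{13}$$

The first two $\tau$-derivatives of $\tilde w$ at $\tau=0$ are $B$ and $-\sum_ja_j^2k_j$. Thus (7) yields

$$\int_0^\pi\operatorname{Im}(B\dot\ell)\,e^{-w}d\theta=0,\qquad\pi f''(0)=\int_0^\pi\Big(\operatorname{Im}(B^2\dot\ell)+\sum_j\gamma_ja_j^2\Big)e^{-w}d\theta .\tag{14}$$

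*Change of variables.* Let

$$N(\theta)=e^{w(s(\theta))}\int_\theta^\pi\operatorname{Im}(B\dot\ell)\,e^{-w}d\theta' .$$

Since $\operatorname{Im}D=-g\ne0$, there are unique real functions $b$ and $Y$ of $\theta$ with

$$B=bD+Y-iN .$$

Put $\varepsilon_j=a_j-b$ and $U=\sum_j\omega_j\varepsilon_j$. As $D\dot\ell$ is real, $\operatorname{Im}(B\dot\ell)=Y-LN$. Hence

$$\dot N=(\dot w+L)N-Y .\tag{15}$$

Differentiating $B-bD$ along the curve gives

$$\dot Y-i\dot N=\Big(Y-iN-\sum_jk_j\varepsilon_j\Big)\dot\ell-\dot bD .$$

We take the imaginary part of this equation, and also the imaginary part of its product with $\dot\ell$. In view of (15), the results are

$$g\dot b=\sum_j\gamma_j\varepsilon_j-\dot wN,\qquad\dot Y=LY+N+L\dot wN-U .\tag{16}$$

*Total derivatives.* For a function $\phi$ of $\theta$, write $\mathcal D\phi=\dot\phi-\dot w\phi$, so that $e^{-w}\mathcal D\phi$ is the derivative of $e^{-w}\phi$. Let $R=Y^2-2LYN-N^2$. Then

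$$\operatorname{Im}(B^2\dot\ell)=R-\dot w\,(gb^2+2bN),$$

and (13) and (16) give

$$\sum_j\gamma_ja_j^2=\sum_j\gamma_j\varepsilon_j^2+2b\,(g\dot b+\dot wN)+\dot gb^2 .$$

Adding these two equations, we get

$$\operatorname{Im}(B^2\dot\ell)+\sum_j\gamma_ja_j^2=R+\sum_j\gamma_j\varepsilon_j^2+\mathcal D(gb^2).\tag{17}$$

The indefinite term $R$ can be removed in two ways. With $X=Y/\dot w$, equations (15), (16) and (10) give

$$R+\mathcal D(NY)=L\dot wN^2-NU,\tag{18}$$

$$R+\mathcal D\Big(\frac{Y^2+N^2}{\dot w}\Big)=(\rho-\kappa)\,\dot w\Big(X^2+\frac{N^2}{\dot w^2}\Big)-2XU .\tag{19}$$

We combine them by means of the function $\mu$ from Lemma 2.4:

$$\Phi:=\mu NY+(1-\mu)\frac{Y^2+N^2}{\dot w}.$$

Both $e^{-w}gb^2$ and $e^{-w}\Phi$ vanish at the two ends of $(0,\pi)$. To see this at $\theta=0$, note that $N(0)=0$ by (14) and that $B$ is real there. So $N$ and $\operatorname{Im}B$ are $O(\theta)$, while $g/\theta$ has a positive limit. Therefore $b=-(\operatorname{Im}B+N)/g$ and $Y$ stay bounded, and $gb^2$ and $\Phi=NY$ tend to zero. As $\theta\to\pi$, (6) and $B=O(r)$ show that $N$, $b$, $Y$ and $\Phi$ grow at most polynomially in $w$, while $w\to\infty$.

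Hence, by (14) and (17),

$$\pi f''(0)=\int_0^\pi I\,e^{-w}d\theta,\qquad I:=R+\mathcal D\Phi+\sum_j\gamma_j\varepsilon_j^2 .$$

*Sign of the integrand.* Put $H=(1-\mu)X+\mu N/2$. By (18) and (19),

$$I=\sum_j\gamma_j\varepsilon_j^2-2HU+\dot w\Big\{\big[(1-\mu)(\rho-\kappa)-\dot\mu\big]\Big(X^2+\frac{N^2}{\dot w^2}\Big)+\mu LN^2+\dot\mu NX\Big\}.$$

Completing the square in each $\varepsilon_j$ and using (13), we see that $\sum_j\gamma_j\varepsilon_j^2-2HU\ge-\rho\dot wH^2$. Moreover,

$$H^2=(1-\mu)X^2+\mu\Big(\frac N2\Big)^2-\mu(1-\mu)\Big(X-\frac N2\Big)^2 .$$

It follows that

$$\frac I{\dot w}\ge A_1\Big(X-\frac N2\Big)^2+A_2\Big(\frac N2\Big)^2-(1-\mu)\kappa X^2+\big[(1-\mu)(\rho-\kappa)-\dot\mu\big]\frac{N^2}{\dot w^2}.$$

Since $X^2\le2(X-N/2)^2+2(N/2)^2$, the sum of the first three terms is nonnegative by Lemma 2.4. The bracket in the last term is at least $A_1-(1-\mu)\kappa\ge0$. Thus $I\ge0$, and so $f''(0)\ge0$. ■

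### 2.3 Convexity

We can now prove the main result.

**Theorem 2.1** *Let $\xi_1,\dots,\xi_n$ be independent, with possibly different distributions in $\mathcal T$. Then $V_p$ is concave on $\mathbb R^n_+$ for every $p\in(0,1)$. Consequently, $M_p^\alpha$ is convex for all $\alpha\in\mathbb R$ and all $p\in(0,1)$.*

**Proof.** Let $d_i$ and $u_i$ be the data of $\xi_i$ in (3). Suppose first that each $u_i$ is a finite sum $\sum_lc_{il}\mathbf 1_{(0,\lambda_{il}]}$ with $c_{il}>0$. Then $\xi_i$ has the distribution of $d_i+\sum_l\zeta_{il}/\lambda_{il}$, where the $\zeta_{il}$ are independent and elementary with parameters $c_{il}\lambda_{il}$. Hence

$$V_p(x)=\sum_id_ix_i+V_p\Big(\sum_{i,l}\frac{x_i}{\lambda_{il}}\,\zeta_{il}\Big),$$

which is concave in $x$ by Proposition 2.1.

A general nonincreasing $u_i$ is almost everywhere the increasing limit of such step functions. By monotone convergence in (3), the corresponding random vectors converge in distribution to $\xi$. Lemma 2.1 gives $V_p(x+y)\ge V_p(x)+V_p(y)$ for all $x,y\ge0$. The last assertion follows from (2). ■

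**Corollary 2.1** *Under the assumptions of Theorem 2.1, the following sets are convex for all $\alpha\in\mathbb R$ and $p\in(0,1)$:*

1. *$\{y\in\mathcal Y\mid P(\langle q(y),\xi\rangle\ge\alpha)\ge p\}$, where $\mathcal Y$ is convex and $q:\mathcal Y\to\mathbb R^n_+$ has concave components;*
2. *$\{x\ge0\mid P(\langle x,\xi\rangle\ge t)\ge P(Z\ge t)\ \ \forall t\in\mathbb R\}$, where $Z$ is any random variable;*
3. *the complement in $\mathbb R^n_+$ of $\{x\ge0\mid P(\langle x,\xi\rangle\le\alpha)\ge p\}$.*

**Proof.** Since $\xi\ge0$, the concave function $V_p$ is nondecreasing in each variable. So $V_p\circ q$ is concave, which proves the first statement. The second set is the intersection of the sets $M_{p'}^{V_{p'}(Z)}$ over $p'\in(0,1)$. The third set is the increasing union of the sets $M^{\alpha+1/k}_{1-p+1/k}$ over integers $k>1/p$. ■

The first statement parallels the result for nonlinear $q$ in [11, Prop. 2.1]. The second says that first-order dominance constraints are convex. The third says that constraints with the opposite inequality are reverse convex at every level, in the spirit of the duality in [11, Th. 2.1].

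**Remark 2.1** *Concavity and homogeneity give $V_p(x)\ge\sum_ix_iV_p(\xi_i)$. For identically distributed coefficients, $V_p$ is symmetric and concave, hence Schur-concave. These are the two kinds of inequalities studied in [3], [4], [5] and [6].*

**Remark 2.2** *The result also applies to the bounded coefficients $\min\{\xi_i,c_i\}$, with $c_i>0$, on the region where $c_ix_i\ge\alpha$ for all $i$. On this region, capping the coefficients does not change the event in (1).*

### 2.4 Pareto and related distributions

Let $G_\beta$ and $G_\nu$ denote independent gamma variables with unit scale and shape parameters $\beta$ and $\nu$. The ratio $G_\beta/G_\nu$ has a beta prime distribution, and $1/G_\nu$ has an inverse gamma distribution. Both have tail index $\nu$. The case $\beta=1$ is the Lomax distribution, with $P(G_1/G_\nu>t)=(1+t)^{-\nu}$. Its shift $1+G_1/G_\nu$ is the classical Pareto distribution.

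Thorin [18] showed that the Pareto distribution is a generalized gamma convolution. We need to know in addition that its Thorin density is monotone.

**Proposition 2.2** *The class $\mathcal T$ contains*

- *the beta prime distributions with $0<\nu\le1$ and $\beta>0$, $\beta\ge(1-\nu)/2$, and hence the Lomax and Pareto distributions with $0<\nu\le1$;*
- *the inverse gamma distributions with $0<\nu\le1$;*
- *the positive stable distributions with index $0<\nu<1$.*

**Proof.** The Laplace transform of $G_\beta/G_\nu$ is a constant multiple of Tricomi's confluent hypergeometric function $\Psi(s):=\Psi(\beta,1-\nu,s)$. Ismail and Kelker [13] proved that, for $\beta,\nu>0$ and $|\arg s|<\pi$,

$$-\frac{\Psi'(s)}{\Psi(s)}=\int_0^\infty\frac{u(\lambda)}{s+\lambda}\,d\lambda,\qquad u(\lambda)=\frac{\lambda^{\nu-1}e^{-\lambda}}{\Gamma(\beta)\Gamma(\beta+\nu)\,|\Psi(\lambda e^{i\pi})|^2}.\tag{20}$$

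This gives (3) with $d=0$. It remains to show that $u$ is nonincreasing.

The Whittaker function $W(s)=e^{-s/2}s^{(1-\nu)/2}\Psi(s)$ satisfies

$$W''=QW,\qquad Q(s)=\frac14+\frac{\beta-(1-\nu)/2}{s}-\frac{1-\nu^2}{4s^2}.$$

It continues analytically across the negative axis from above, and $1/u(\lambda)$ is a constant multiple of $|W(\lambda e^{i\pi})|^2$.

Fix $\lambda>0$ and let $s=-\lambda+iy$ with $y\ge0$. Then $\operatorname{Im}s^{-1}\le0\le\operatorname{Im}s^{-2}$, so our assumptions give $\operatorname{Im}Q\le0$. Therefore

$$\frac d{dy}\operatorname{Re}(W'\overline W)=-|W|^2\operatorname{Im}Q\ge0 .$$

By (20), $W'/W\to-1/2$ as $y\to\infty$. Hence $\operatorname{Re}(W'\overline W)$ is negative for large $y$, and thus also for $y=0$. This means that $|W(\lambda e^{i\pi})|^2$ has a positive derivative with respect to $\lambda$, which proves the first statement.

By the continuity theorem for generalized gamma convolutions [2, Th. 3.1.5], a weak limit of such distributions is again one, and the Thorin measures converge vaguely on $(0,\infty)$. Having a nonincreasing density is preserved under vague convergence. So $\mathcal T$ is weakly closed. The second statement follows because $G_\beta/(\beta G_\nu)\to1/G_\nu$ in distribution as $\beta\to\infty$.

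Finally, $s^\nu$ has the form (3) with $u(\lambda)=\pi^{-1}\nu\sin(\pi\nu)\lambda^{\nu-1}$. ■

Inequalities of the kind in Remark 2.1 are known to require infinite means (see [3], [6]). We include a short proof of the version needed here.

**Proposition 2.3** *Let $n\ge2$, and let the $\xi_i$ be independent, nonnegative and nondegenerate. If $M_p^1$ is convex for all $p\in(0,1)$, then $E\xi_i=\infty$ for every $i$.*

**Proof.** We first note that

$$V_p(\xi_1+\xi_2)\ge V_p(\xi_1)+V_p(\xi_2)\qquad\forall p\in(0,1).\tag{21}$$

If both terms on the right are positive, this follows from convexity of $M_p^1$ and homogeneity. Otherwise it follows from $\xi\ge0$.

Computing the area between two distribution functions in two ways gives

$$\int_0^1\big(V_p(\xi_1+\xi_2)-V_p(\xi_2)\big)\,dp=\int_0^\infty P(\xi_2\le t<\xi_1+\xi_2)\,dt=E\xi_1=\int_0^1V_p(\xi_1)\,dp .$$

If $E\xi_1<\infty$, equality must therefore hold in (21) for almost all $p$. By independence,

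$$\int_0^1e^{-V_p(\xi_1)}e^{-V_p(\xi_2)}\,dp=Ee^{-\xi_1-\xi_2}=\int_0^1e^{-V_p(\xi_1)}\,dp\int_0^1e^{-V_p(\xi_2)}\,dp .$$

This is impossible, because two nonconstant nondecreasing functions of $p$ have positive covariance. The same argument applies to every index. ■

Combining these results gives an exact characterization.

**Theorem 2.2** *Let $n\ge2$, and let $\xi_1,\dots,\xi_n$ be independent. Assume that each $\xi_i$ is, up to positive scaling and a nonnegative shift, Lomax, Pareto or inverse gamma with tail index $\nu_i>0$. Then the following are equivalent:*

1. *$M_p^\alpha$ is convex for all $\alpha\in\mathbb R$ and all $p\in(0,1)$;*
2. *$V_p$ is concave on $\mathbb R^n_+$ for all $p\in(0,1)$;*
3. *$\nu_i\le1$ for $i=1,\dots,n$.*

**Proof.** The third statement implies the second by Proposition 2.2 and Theorem 2.1. The second implies the first by (2). The first implies the third by Proposition 2.3, since $E\xi_i<\infty$ whenever $\nu_i>1$. ■

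For general distributions, membership in $\mathcal T$ is only a sufficient condition, and we do not claim that it is necessary.

### 2.5 Application to joint probabilistic constraints

Theorem 2.1 applies row by row to systems of individual constraints, whatever the dependence between different rows. Now consider the joint constraint

$$M=\{x\in\mathbb R^n_+\mid P(\Xi x\ge a)\ge p\},\tag{22}$$

where $\Xi$ is a random matrix and $a$ is a fixed vector. For sufficiently heavy tails, an elementary argument based on stable laws gives convexity here too.

**Theorem 2.3** *Let the entries of $\Xi$ be independent. Assume that each is a nonnegative multiple of an unshifted beta prime (for instance, Lomax) or inverse gamma variable with tail index at most $1/2$. Then $M$ is convex for all $a$ and all $p\in(0,1)$.*

**Proof.** For $\nu<1/2$, the variable $G_\nu$ is distributed as the product of $G_{1/2}$ and an independent beta variable. So we may write $\Xi_{ij}=W_{ij}/G_{ij}$, where all variables are independent, $W_{ij}\ge0$, and each $G_{ij}$ is gamma with shape $1/2$.

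The variable $1/G_{1/2}$ is stable with index $1/2$. Thus, given the $W_{ij}$, the $i$-th component of $\Xi x$ is distributed as $(\sum_j\sqrt{W_{ij}x_j})^2/G_{1/2}$. For $a_i>0$, it follows that

$$P\big((\Xi x)_i\ge a_i\big)=E\operatorname{erf}\Big(\sum_j\sqrt{W_{ij}x_j/a_i}\Big).$$

This is concave in $x$, because $\operatorname{erf}$ is concave and increasing on $\mathbb R_+$. For $a_i\le0$, the probability equals one. By independence of the rows, $P(\Xi x\ge a)$ is a product of nonnegative concave functions and hence log-concave. ■

The following example shows that Theorem 2.3 does not extend to tail index one. It also shows that Theorem 2.1 cannot be derived from log-concavity of the probability function.

**Example 2.1** *Fix $p\in(0,1)$. Let $\xi_0,\dots,\xi_n$ be independent Lomax variables with $\nu=1$, and put $\phi(x)=P(\langle x,\xi\rangle\ge1)$. Choose $c>0$ and $\delta\in(0,1)$ such that*

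$$\Big(\frac c{c+1-\delta}\Big)^2<p<\frac c{c+1}.$$

*Let $x^1=(c,0,\dots,0)$ and $x^2=\frac{1+\delta}{n\log n}(0,1,\dots,1)$. By the weak law of large numbers for infinite means [9, Sect. VII.7], $(\xi_1+\dots+\xi_n)/(n\log n)\to1$ in probability. Hence, as $n\to\infty$,*

$$\phi(x^1)=\frac c{c+1},\qquad\phi(x^2)\to1,\qquad\phi\Big(\frac{x^1+x^2}2\Big)\to\frac c{c+1-\delta}.$$

*The inequality $\phi(x)\phi(y)\ge p$ is a joint constraint of the form (22) in the variables $(x,y)$, with two independent rows. For large $n$, it is satisfied by $(x^1,x^2)$ and by $(x^2,x^1)$, but not by their midpoint. In particular, $\phi$ is not log-concave, although all its upper level sets are convex by Theorem 2.1.*
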